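\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fix}{\mathrm{fix}}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\title{Quickest Change Detection with Experiment Budgets: The Minimax Delay up to Universal Constants under Time-Varying Convex Uncertainty or Least Favorable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change is to be detected by performing at most one of $m$ experiments at each time. The mean time to a false alarm must be at least $\gamma$, and each experiment may occupy only a given fraction of that time. The minimax delay is determined up to numerical constants, under both Lorden's and Pollak's criteria, when the pre- and post-change laws may vary adaptively in given convex families of densities. The constants do not depend on the families, the budgets, $m$, or $\gamma$, and no least favorable law or moment condition is needed. The answer is a short recursion in skewed Hellinger divergences. It is attained by a discounted Shiryaev--Roberts algorithm. For laws that are unknown but fixed, a closed max--min formula holds up to numerical constants if least favorable laws exist, if there is one experiment, or if there are no budgets. For fixed laws in other convex families, the delay is determined up to a factor $O(\log\log\gamma)$. On a fixed model with least favorable laws and finite Kullback--Leibler divergences, the algorithm also attains the known first-order delay as $\gamma\to\infty$.
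\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uickest} change detection (QCD) concerns a sequence of observations whose law changes at an unknown time. An alarm should follow the change closely, while false alarms should be rare. The basic quantity is the smallest delay that is possible when the mean time to a false alarm is at least $\gamma$.

The Bayesian problem was solved in \cite{shiryaev}, and the two standard minimax criteria were introduced in \cite{lorden} and \cite{pollak}. For known densities $f$ and $g$, the CUSUM algorithm \cite{page} is exactly optimal under the first criterion \cite{moustakides}. The value under the second was recently characterized by an infinite-dimensional linear program \cite{tajer}. The familiar explicit answer is $\log\gamma/D(g\|f)$, where $D$ is the Kullback--Leibler (KL) divergence. It is a limit as $\gamma\to\infty$ with $f$ and $g$ held fixed. At a given $\gamma$, it can be wrong by an arbitrarily large factor.

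The same limit is the usual tool when observations are costly or the model is uncertain. It is used for on-off sampling in \cite{bv,hou}, for several experiments with budgets in \cite{lb1}, and for controlled sensing in \cite{vfm,huang}. Robust detection with a single experiment is studied through least favorable laws (LFLs) in \cite{uvm}, and under weaker conditions in \cite{molloy,caoxie}. Vanishing sampling fractions are considered in \cite{cao26}, and rates for contaminated mean changes, up to logarithmic factors, in \cite{tang}.

Our starting point is the work of Lubenia and Banerjee \cite{lb2}. There, experiment $i$ has a known pre-change density $f_i$, a post-change family with an LFL $\bar g_i$, and a budget $\beta_i$. They rank the experiments by $D(\bar g_i\|f_i)$ and obtain the first-order delay $\log\gamma/\max_iD(\bar g_i\|f_i)$. This expression involves none of the budgets and only one of the experiments. It therefore leaves open what a budget costs, what a cheap experiment is worth, and whether the KL divergence ranks experiments correctly at the $\gamma$ actually in use.

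In this paper, we answer these questions up to numerical constants. Put
\begin{equation}\label{eq:H}
H_\lambda(f,g)=1-\int f^\lambda g^{1-\lambda},\qquad \lambda_j=2^{-j},\qquad K_j=2^{2^j}.
\end{equation}
Consider the model of \cite{lb2}, with budgets counted up to the alarm. We show that the minimax delay lies between $\Delta^\circ/1200$ and $200\Delta^\circ$, where
\begin{equation}\label{eq:intro}
\Delta^\circ=\min_{J}\max\Big\{\frac1{r_J},\frac{\gamma}{K_J}\Big\},\qquad
r_J=\max_{t}\min_{1\le j\le J}\sum_{i=1}^m\min\{t_i,\beta_iK_j\}\,H_{\lambda_j}(f_i,\bar g_i).
\end{equation}
Here $t$ ranges over probability vectors, $J$ runs from $0$ to about $\log_2\log_2\gamma$, and $1/r_0=0$.

The formula can be read as follows. Before an alarm, the odds in favor of a change must pass the levels $K_1,\dots,K_J$. Odds $K_j$ are rare before the change, so at that level one can afford experiment $i$ at rate $\beta_iK_j$. The usefulness of an experiment for reaching that level is $H_{\lambda_j}$. Thus the quality of an experiment is a profile over levels, and one allocation $t$ of the post-change time must serve all levels.

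Our main result, Theorem~\ref{thm:main}, dispenses with LFLs. Both the pre-change and the post-change laws may be uncertain, may be coupled across experiments, and may be chosen adaptively from convex families. The minimax delay then lies between $\Delta/600$ and $50\Delta$, where $\Delta$ is given by a backward recursion over the levels. The upper bound is attained by an algorithm with one scalar statistic, and no constant is lost in the false alarm or budget constraints. We have not optimized the constants. We are not aware of an earlier characterization that is uniform over all distributions, even for one experiment with known densities and no budget.

Several ideas come from earlier work. Le Cam and Birg\'e showed that $H_{1/2}$ governs tests between convex families \cite{lecam,birge}. The closest result in spirit is that of Pensia, Jog, and Loh \cite{pjl}. They determined the sample size of a fixed-length test between two simple hypotheses up to constants, using $H_\lambda$ with $1/\lambda$ of the order of a log error probability. Max--min designs go back to Chernoff \cite{chernoff}, and adaptive choices from convex families are treated for hypothesis testing in \cite{bhlp}. Our lower bound begins with a reduction to one block of time, as in \cite{lai}. Our statistic is the Shiryaev--Roberts statistic \cite{shiryaev,roberts}, with general nonnegative scores as in \cite{srr} and a discount like the fixed-share update of \cite{hw}. What we add is the passage through all levels of evidence under budgets, with a loss that does not grow with the number of levels or experiments.

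Section~\ref{sec:prob} states the problem. Section~\ref{sec:alg} defines $\Delta$ and the algorithm and gives two examples. Section~\ref{sec:opt} proves the guarantees, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}

Each experiment $i\in\{1,\dots,m\}$ has an observation space with a $\sigma$-finite measure, to which densities and integrals refer. An \emph{environment} is an $m$-tuple of densities. We are given nonempty convex sets $\cF$ and $\cG$ of pre-change environments $F=(f_1,\dots,f_m)$ and post-change environments $G=(g_1,\dots,g_m)$. These sets need not be products, and $f_i$ and $g_i$ need not have the same support. We set $g_i/f_i=\infty$ where $f_i=0$.

Let $I_n$ denote the record of all decisions and observations up to time $n$. At time $n$, a policy $\Psi$ draws $S_n\in\{0,1,\dots,m\}$ from a distribution determined by $I_{n-1}$. If $S_n=i\ge1$, it observes $X_n$ from experiment $i$. If $S_n=0$, it observes nothing. It then decides, possibly at random, whether to raise the alarm. The alarm time is $\tau\ge1$.

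A \emph{scenario} selects $F_n\in\cF$ and $G_n\in\cG$ as measurable functions of $I_{n-1}$. Given $I_{n-1}$ and $S_n=i$, the density of $X_n$ is the $i$th component of $F_n$ if $n<\nu$ and of $G_n$ if $n\ge\nu$. We write $\Prob_\nu$ and $\E_\nu$ for the resulting law and expectation, with $\nu=\infty$ when there is no change. The scenario is \emph{fixed} if $F_n$ and $G_n$ are constant.

The delays of Lorden and Pollak, both counting the time $\nu$ itself, are
\begin{align*}
\mathsf{WADD}(\Psi)&=\sup\ \sup_{\nu\ge1}\ \esssup\ \E_\nu[(\tau-\nu+1)^+\mid I_{\nu-1}],\\
\mathsf{CADD}(\Psi)&=\sup\ \sup_{\nu:\,\Prob_\infty(\tau\ge\nu)>0}\E_\nu[\tau-\nu+1\mid\tau\ge\nu],
\end{align*}
where the first supremum is over scenarios. In a given scenario, the average run length to false alarm and the pre-change observation ratios are
\begin{equation}\label{eq:por}
\mathsf{ARLFA}(\Psi)=\E_\infty[\tau],\qquad
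\mathsf{POR}_i(\Psi)=\limsup_{n\to\infty}\frac{\E_\infty\sum_{k=1}^{\tau\wedge n}\one\{S_k=i\}}{\E_\infty[\tau\wedge n]}.
\end{equation}
In a fixed scenario with $\E_\infty[\tau]<\infty$, this ratio is the long-run fraction of time spent on experiment $i$ when monitoring restarts after each false alarm. In \cite{lb1,lb2}, the fraction is instead computed along a run that continues forever. Over all policies, that version could be met by sampling freely until the alarm and never afterwards, so we use \eqref{eq:por}. Our algorithm satisfies both versions.

Fix $\gamma>1$ and $\beta_1,\dots,\beta_m\in(0,1]$. The value $\beta_i=1$ means that experiment $i$ has no budget. The problem is
\begin{equation}\label{eq:prob}
\begin{split}
v_W=\inf_\Psi\quad&\mathsf{WADD}(\Psi)\\
\text{s.t.}\quad&\mathsf{ARLFA}(\Psi)\ge\gamma\ \text{ and }\ \mathsf{POR}_i(\Psi)\le\beta_i\ \text{ for all $i$, in every scenario.}
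\end{split}
\end{equation}
Replacing $\mathsf{WADD}$ by $\mathsf{CADD}$ defines $v_C$. Allowing only fixed scenarios, in both the objective and the constraints, defines $v_W^\fix$ and $v_C^\fix$. Clearly $v_C\le v_W$ and $1\le v_C^\fix\le v_W^\fix\le v_W$.

\begin{definition}\label{def:lfl}
The model \emph{has LFLs} if $\cF=\{F\}$ and there is $\bar G\in\cG$ with the following property. For every $G\in\cG$ and every $i$, the ratio $\bar L_i=\bar g_i/f_i$ is stochastically at least as large under $g_i$ as under $\bar g_i$.
\end{definition}

This is the stochastic boundedness condition of \cite{uvm}, and the problem of \cite{lb2} corresponds to $v_W^\fix$ in a model with LFLs. The condition is preserved by taking the convex hull of $\cG$, and our lower bound for this case uses only $\bar G$. Hence convexity is no restriction for models with LFLs. We assume LFLs only where we say so.

We use Fan's minimax theorem \cite{fan} in the following form. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If a real function on $\mathcal X\times\mathcal Y$ is concave and upper semicontinuous in $x$ and convex in $y$, then its $\max_x\inf_y$ equals its $\inf_y\max_x$. We write $a\asymp b$ if $a/b$ lies between two positive numerical constants.

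\section{A Robust QCD Algorithm with Level-Dependent Experiment Design}\label{sec:alg}

\subsection{The Delay Formula}

Recall \eqref{eq:H}. We have $K_0=2$, $K_1=4$, $K_{j+1}=K_j^2$, $K_j^{\lambda_j}=2$, and
\begin{equation}\label{eq:kraft}
\sum_{j\ge1}\frac{K_{j-1}}{K_j}=\frac12+\frac14+\frac1{16}+\dots<1.
\end{equation}
The following facts are standard; compare \cite{hs} for the last one.

\begin{lemma}\label{lem:H}
For $0<\lambda<1$, $H_\lambda$ takes values in $[0,1]$ and is jointly convex in $(f,g)$. Moreover,
\begin{equation}\label{eq:compare}
\frac{\lambda}{\lambda'}H_{\lambda'}\le H_\lambda\le2H_{\lambda'}\qquad\text{for }0<\lambda\le\lambda'\le\tfrac12,
\end{equation}
and $H_\lambda(f,g)/\lambda\uparrow D(g\|f)$ as $\lambda\downarrow0$. If the model has LFLs, then $H_\lambda(f_i,g_i)\ge H_\lambda(f_i,\bar g_i)$ for all $G\in\cG$.
\end{lemma}

\begin{IEEEproof}
The first claims follow from H\"older's inequality and the concavity of the weighted geometric mean. The map $\lambda\mapsto H_\lambda$ is concave and nonnegative on $(0,1)$. So $H_\lambda/\lambda$ is nonincreasing and $H_\lambda/(1-\lambda)$ is nondecreasing, which gives \eqref{eq:compare}. The limit follows by monotone convergence. Finally, with LFLs, $f_i^\lambda g_i^{1-\lambda}$ vanishes almost everywhere outside $\{0<\bar L_i<\infty\}$. H\"older's inequality and stochastic boundedness give
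$$\int f_i^\lambda g_i^{1-\lambda}\le\Big(\int f_i\bar L_i^{1-\lambda}\Big)^{\lambda}\Big(\int g_i\bar L_i^{-\lambda}\Big)^{1-\lambda}\le\int f_i^\lambda\bar g_i^{1-\lambda}.$$
\end{IEEEproof}

Let $\cP=\{p\in[0,1]^m:\sum_ip_i\le1\}$. The designs available at level $j$ form the set
$$\cP_j=\{p\in\cP:\ p_i\le\beta_iK_j\ \text{for all }i\}.$$
Below, $\inf_{F,G}$ is always taken over $\cF\times\cG$.

\begin{definition}\label{def:rec}
Fix $J\ge1$ and suppose that $\inf_{F,G}\sum_iH_{1/2}(f_i,g_i)>0$. For $j=J,J-1,\dots,1$ in turn, let $w_j$ be the smallest nonnegative number for which
\begin{equation}\label{eq:rec}
\max_{p\in\cP_j}\ \inf_{F,G}\ \sum_{i=1}^mp_i\sum_{k=j}^Jw_kH_{\lambda_k}(f_i,g_i)=1.
\end{equation}
Let $p^j$ be a maximizer, and put $d_J=w_1+\dots+w_J$. In the \emph{degenerate} case $\inf_{F,G}\sum_iH_{1/2}(f_i,g_i)=0$, put $d_J=\infty$. In both cases, $d_0=0$.
\end{definition}

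The recursion is well defined. The left side of \eqref{eq:rec} is continuous and nondecreasing in $w_j$. At $w_j=0$ it is at most one, because $\cP_j\subset\cP_{j+1}$. It tends to infinity with $w_j$, by \eqref{eq:compare} and the choice $p_i=\beta_i/m$. Also, $d_J\ge w_J\ge1$.

Let $J_\gamma=\max\{1,\lceil\log_2\log_2\gamma\rceil\}$, so that $K_{J_\gamma}\ge\gamma$. The delay formula is
\begin{equation}\label{eq:Delta}
\Delta=\min_{0\le J\le J_\gamma}\max\{d_J,\ \gamma/K_J\}.
\end{equation}
Its closed-form counterpart, with $1/r_0=0$, is
\begin{equation}\label{eq:closed}
\Delta^\circ=\min_{0\le J\le J_\gamma}\max\{1/r_J,\ \gamma/K_J\},\qquad
r_J=\max_{t\in\cP}\min_{1\le j\le J}\inf_{F,G}\sum_{i=1}^m\min\{t_i,\beta_iK_j\}H_{\lambda_j}(f_i,g_i).
\end{equation}
With LFLs, Lemma~\ref{lem:H} reduces \eqref{eq:closed} to \eqref{eq:intro}.

\subsection{The $m$E-DSR Algorithm}

Let $J$ attain the minimum in \eqref{eq:Delta}. If $J=0$, the algorithm performs no experiments and stops with probability $1/\gamma$ at each time. Suppose now that $J\ge1$, and take $w_k$ and $p^k$ from Definition~\ref{def:rec}. Put
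\begin{equation}\label{eq:V}
\rho=\frac1{12\Delta+1},\qquad V(x)=\frac{\Delta}{1+x}+\sum_{k=1}^J\frac{w_k}{(1+x)^{\lambda_k}},\qquad 0\le x\le\infty.
\end{equation}
The function $V$ is convex and decreasing, with $0\le V\le2\Delta$. For $Q\in[\rho,K_J)$, let $j(Q)=1$ if $Q<4$. Otherwise, let $j(Q)$ be the index $j$ with $K_j\le Q<K_{j+1}$. Put
$$b(Q)=Q\,(1+Q)^{-1-\lambda_{j(Q)}}.$$
The next lemma supplies the scores that replace likelihood ratios.

\begin{lemma}\label{lem:score}
There is a partition of $[\rho,K_J)$ into finitely many intervals, on each of which $j(Q)$ is constant, and there are measurable functions $\psi_1,\dots,\psi_m\ge0$ for each interval, with the following property. For every $Q$ in the interval, with $j=j(Q)$,
\begin{align}
\sum_ip_i^j\int(\psi_i-1)f_i&\le0&&\text{for all }F\in\cF,\label{eq:sa}\\
\sum_ip_i^j\int\big[V(Q)-V(Q\psi_i)\big]g_i&\ge b(Q)-\frac1{600}&&\text{for all }G\in\cG.\label{eq:sb}
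\end{align}
If the model has LFLs, then $\psi_i=\bar L_i$ works for all $Q$.
\end{lemma}

\begin{IEEEproof}
Fix $Q$ and put $\theta=Q/(1+Q)$. For densities $f,g$, put $L=g/f$. Convexity gives $(1-\theta+\theta L)^{-\lambda}\le1-\theta+\theta L^{-\lambda}$. Hence, for $0<\lambda<1$,
\begin{equation}\label{eq:onestep}
\int\big[(1+Q)^{-\lambda}-(1+QL)^{-\lambda}\big]g\ \ge\ \theta(1+Q)^{-\lambda}H_\lambda(f,g).
\end{equation}
For $\lambda=1$ the left side is nonnegative, since $\int gL^{-1}\le1$. Apply this to each term of $V$, keep only the terms $k\ge j$, and use \eqref{eq:rec}. For every pair $(F,G)$ we obtain
\begin{equation}\label{eq:pair}
\sum_ip_i^j\int\big[V(Q)-V(Qg_i/f_i)\big]g_i\ge b(Q).
\end{equation}
With LFLs, take $G=\bar G$ here. Since $V$ is decreasing, stochastic boundedness gives \eqref{eq:sb} for $\psi_i=\bar L_i$, and \eqref{eq:sa} is clear.

In general, choose $M$ with $V(\rho M)\le1/1200$. The tuples $\psi$ with $0\le\psi_i\le M$ form a weak-$*$ compact convex subset of a product of $L^\infty$ spaces. For $G\in\cG$, $F\in\cF$, and $a\ge0$, consider
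$$\sum_ip_i^j\int\big[V(Q)-V(Q\psi_i)\big]g_i+\sum_ip_i^j\int(1-\psi_i)\,af_i.$$
This is affine in $(G,aF)$, which ranges over a convex set, and concave in $\psi$. It is weak-$*$ upper semicontinuous in $\psi$. Indeed, $\psi_i\mapsto\int V(Q\psi_i)g_i$ is convex and continuous in $L^2(g_i)$, and weak-$*$ convergence implies weak convergence in $L^2(g_i)$. For given $(G,aF)$, the choice $\psi_i=\min\{g_i/f_i,M\}$ gives at least $b(Q)-1/1200$, by \eqref{eq:pair}. By Fan's theorem, a single $\psi$ does so for all $(G,aF)$. Letting $a\to\infty$ gives \eqref{eq:sa}, and $a=0$ gives \eqref{eq:sb} with $1/1200$ to spare.

Finally, $|xV'(x)|\le2\Delta$, so $|V(Qy)-V(Q'y)|\le2\Delta|\log(Q/Q')|$ for all $y\ge0$. Also, $b$ is uniformly continuous on each set where $j(Q)$ is constant. So the scores found at one point serve a whole interval of a sufficiently fine partition.
\end{IEEEproof}

We can now state the multiple-experiment discounted Shiryaev--Roberts algorithm.

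\begin{algorithm}[$m$E-DSR: $\Psi_{\mathrm{DSR}}$]\label{alg:dsr}
Start with $R_0=0$. At each time $n\ge1$:
\begin{enumerate}
\item Compute $Q_n=(1-\rho)R_{n-1}+\rho$.
\item Perform experiment $i$ with probability $\min\{1,Q_n/4\}\,p_i^{j(Q_n)}$, and no experiment with the remaining probability.
\item If experiment $i$ was performed, set $R_n=Q_n\psi_i(X_n)$, using the scores of the interval that contains $Q_n$. With LFLs, use $\psi_i=\bar L_i$. If no experiment was performed, set $R_n=Q_n$.
\item Raise the alarm if $R_n\ge\rho\gamma$.
\end{enumerate}
\end{algorithm}

Since $\rho\gamma\le\rho\Delta K_J<K_J$, we have $Q_n\in[\rho,K_J)$ up to the alarm. So the steps are well defined.

\begin{remark}
With LFLs, $p^j$ is found by sorting. Rank the experiments by the index $\sum_{k\ge j}w_kH_{\lambda_k}(f_i,\bar g_i)$, and fill their caps $\beta_iK_j$ in this order until the total mass is one or all caps are full. The single ranking of \cite{lb2} is thus replaced by one ranking for each level.
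\end{remark}

\subsection{Examples}\label{sec:ex}

Both examples have LFLs, so their minimax delay is $\asymp\Delta^\circ$ by Theorem~\ref{thm:fixed} below. For $f=\mathcal N(0,1)$ and $g=\mathcal N(\mu,1)$ with $\mu\le1$ and $\lambda\le1/2$, we have $H_\lambda=1-e^{-\lambda(1-\lambda)\mu^2/2}\asymp\lambda\mu^2$.

\emph{Ranking by KL divergence can lose an unbounded factor.} Let $\gamma\ge4$, $\varepsilon=1/\gamma$, and $\beta_1=\beta_2=1/4$. Take
$$f_1=\mathcal N(0,1),\quad\bar g_1=\mathcal N(1,1),\qquad f_2=\mathrm{Bernoulli}(\varepsilon e^{-2/\varepsilon}),\quad\bar g_2=\mathrm{Bernoulli}(\varepsilon).$$
Then $D(\bar g_2\|f_2)\ge2-\varepsilon>D(\bar g_1\|f_1)$, so the algorithm of \cite{lb2} ranks experiment 2 first. It cannot stop until that experiment returns a one, so its delay is at least $\gamma$. In contrast, $H_\lambda(f_2,\bar g_2)\le\varepsilon$ for all $\lambda$. Hence $r_J\asymp2^{-J}$ for $1\le J\le J_\gamma$, and the minimax delay is $\asymp\log\gamma$. This does not contradict \cite{lb2}, where the model is held fixed as $\gamma$ grows.

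\emph{All levels can matter at once.} For $i=1,\dots,m$, take $f_i=\mathcal N(0,1)$, $\bar g_i=\mathcal N(\mu_i,1)$, $\mu_i^2=2^{i-m}$, and $\beta_i=1/K_i$. Let $\gamma=K_m$ with $m\ge2$. For every $t\in\cP$,
$$\sum_{j=1}^m\sum_{i=1}^m\min\{t_i,\beta_iK_j\}2^{i-j}\le2+\sum_{i\ge2}\frac{2^i}{K_{i-1}},$$
and the last series converges. Together with the choice $t_i=1/m$, this gives $r_m\asymp2^{-m}/m$. For $J<m$ we have $\gamma/K_J\ge K_{m-1}$. The minimax delay is therefore $\asymp m2^m\asymp\log\gamma\,\log\log\gamma$. The first-order formula gives only the order $\log\gamma$. So does \eqref{eq:closed} if the maximum over $t$ and the minimum over $j$ are exchanged.

\section{Robust Optimality of the $m$E-DSR Algorithm}\label{sec:opt}

We begin with a lower bound for all policies. The following observation converts the caps in $\cP_j$ into prices.

\begin{lemma}\label{lem:price}
If $a_1,\dots,a_m\ge0$ and $\sum_ip_ia_i\le1$ for all $p\in\cP_j$, then $\sum_i\beta_i(a_i-1)^+\le1/K_j$.
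\end{lemma}

\begin{IEEEproof}
Let $U=\{i:a_i>1\}$. If $\sum_{i\in U}\beta_iK_j\ge1$, some $p\in\cP_j$ puts mass one on $U$, which contradicts the hypothesis. So $p_i=\beta_iK_j\one\{i\in U\}$ defines an element of $\cP_j$, and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $J\ge1$ and $u_1,\dots,u_J\ge0$. For $j=1,\dots,J$, let $(F^j,G^j)\in\cF\times\cG$ and put $a_i^j=\sum_{k=j}^Ju_kH_{\lambda_k}(f_i^j,g_i^j)$. Suppose that
\begin{equation}\label{eq:feas}
\sum_ip_ia_i^j\le1\qquad\text{for all }j\le J\text{ and }p\in\cP_j.
\end{equation}
Then
$$v_C\ge\frac1{600}\min\Big\{\sum_{k=1}^Ju_k,\ \frac{\gamma}{K_{J-1}}\Big\}.$$
If $(F^j,G^j)$ does not depend on $j$, the same bound holds for $v_C^\fix$, even if this pair is known to the decision-maker.
\end{theorem}

\begin{IEEEproof}
Take a feasible policy with $c=\mathsf{CADD}(\Psi)<\infty$, and note that $c\ge1$. Assume that $\gamma>600cK_{J-1}$. We must show that $\sum_ku_k\le600c$.

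\emph{Step 1: A scenario.} Divide time into blocks of length $B=\lfloor32c\rfloor$. Within a block, count time as $t=1,\dots,B$, put $\Lambda_0=1$, and define
$$j_t=\min\{k\ge1:\ \Lambda_s<K_{k-1}\text{ for all }s<t\},\qquad\min\emptyset=\infty.$$
At step $t$ the scenario selects $(F^j,G^j)$ with $j=j_t\wedge J$. If experiment $i$ is performed, $\Lambda_t$ equals $\Lambda_{t-1}$ times the value of $g_i^j/f_i^j$ at the observation. Otherwise $\Lambda_t=\Lambda_{t-1}$. If all pairs coincide, this scenario is fixed. No other scenario is used below.

\emph{Step 2: A typical block.} Let $\nu_\ell=\ell B+1$ and $Z=\sum_{\ell=0}^{N-1}\Prob_\infty(\tau\ge\nu_\ell)$. Define probability measures on pairs consisting of a block $\ell<N$ and a trajectory by
$$\M_0(\{\ell\}\times E)=\frac{\Prob_\infty(E,\ \tau\ge\nu_\ell)}{Z},\qquad
\M_1(\{\ell\}\times E)=\frac{\Prob_{\nu_\ell}(E,\ \tau\ge\nu_\ell)}{Z}.$$
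Write $\E^0$ and $\E^1$ for their expectations. From now on, time is counted within the selected block. Let $T=\min\{\tau-\nu_\ell+1,B\}$, and let $A$ be the event that the alarm occurs in this block. The definition of $c$ and Markov's inequality give
\begin{equation}\label{eq:M1}
\E^1[T]\le c,\qquad\M_1(A^c)\le\frac{c}{B+1}\le\frac1{32}.
\end{equation}
Since $\E_\infty[\tau\wedge NB]\le BZ$, the constraints give, as $N\to\infty$,
\begin{equation}\label{eq:M0}
\M_0(A)\le\frac1Z\le\frac B\gamma+o(1),\qquad\E^0\sum_{t=1}^T\one\{S_t=i\}\le B\beta_i+o(1).
\end{equation}
In particular, $K_{J-1}\M_0(A)\le1/18$ for large $N$.

The two measures agree on $\ell$ and on the history before the block, and they use the same decision rules. So, for $Y\ge0$ determined by $\ell$, the record up to step $t$, and $S_{t+1}$,
\begin{equation}\label{eq:com}
\E^1[Y;\ \Lambda_t<\infty]=\E^0[Y\Lambda_t],\qquad\E^1[Y/\Lambda_t]\le\E^0[Y].
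\end{equation}
These relations extend to bounded stopping times by summing over their values.

\emph{Step 3: Every level requires information.} Fix $k\le J$, and write $\lambda=\lambda_k$ and $K=K_{k-1}$, so that $K^{-\lambda}=2^{-1/2}$. Let $\sigma=T\wedge\inf\{t:\Lambda_t\ge K\}$. We bound $\E^1[\Lambda_\sigma^{-\lambda}]$ on three events.
\begin{itemize}
\item On $\{\Lambda_\sigma\ge K\}$, we have $\Lambda_\sigma^{-\lambda}\le2^{-1/2}$.
\item On $A'=\{\Lambda_\sigma<K\}\cap A$, we have $\sigma=T$ and $\Lambda_\sigma^{-\lambda}\le2^{-1/2}(1+\lambda K/\Lambda_\sigma)$. By \eqref{eq:com}, $\lambda K\,\E^1[\Lambda_\sigma^{-1};A']\le\lambda K\,\M_0(A)\le1/36$.
\item The remaining event has $\M_1$-probability $q\le1/32$, by \eqref{eq:M1}. Since $\E^1[\Lambda_\sigma^{-1}]\le1$, H\"older's inequality bounds its contribution by $q^{1-\lambda}\le\sqrt q$.
\end{itemize}
The function $2^{-1/2}(1-q)+\sqrt q$ increases on $[0,1/32]$. Therefore
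$$\E^1[\Lambda_\sigma^{-\lambda}]\le2^{-1/2}\Big(\frac{31}{32}+\frac1{36}\Big)+\frac1{\sqrt{32}}<\frac89.$$
Let $h_{t,k}$ be the divergence $H_{\lambda_k}$ between the two densities that the scenario assigns to experiment $S_t$ at step $t$, with $h_{t,k}=0$ if $S_t=0$. Given the past and $S_t$, the $\M_1$-expectation of $\Lambda_t^{-\lambda}$ is $\Lambda_{t-1}^{-\lambda}(1-h_{t,k})$. Also, $t\le\sigma$ if and only if $t\le T$ and $j_t\le k$. Telescoping gives
\begin{equation}\label{eq:level}
\E^1\sum_{t=1}^T\one\{j_t\le k\}\,\Lambda_{t-1}^{-\lambda_k}h_{t,k}=1-\E^1[\Lambda_\sigma^{-\lambda}]\ge\frac19.
\end{equation}

\emph{Step 4: Summing over levels.} Put $z_i^j=(a_i^j-1)^+$ and $z_0^j=0$. Multiply \eqref{eq:level} by $u_k$, sum over $k$, and use $\Lambda^{-\lambda_k}\le\max\{1,\Lambda^{-1}\}$. This gives
$$\frac19\sum_ku_k\le\sum_{j=1}^J\E^1\sum_{t=1}^T\one\{j_t=j\}\max\{1,\Lambda_{t-1}^{-1}\}\,\big(1+z^j_{S_t}\big).$$
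The summands $1$ contribute at most $\E^1[T]+\E^0[T]\le c+B$, by \eqref{eq:com}. For the summands $z^j_{S_t}$, note that $\max\{\Lambda_{t-1},1\}\le K_{j-1}$ on $\{j_t=j\}$. By \eqref{eq:com}, \eqref{eq:M0}, and Lemma~\ref{lem:price}, they contribute at most
$$\sum_{j=1}^JK_{j-1}\,\E^0\sum_{t=1}^Tz^j_{S_t}\le B\sum_{j=1}^JK_{j-1}\sum_i\beta_iz_i^j+o(1)\le B\sum_{j=1}^J\frac{K_{j-1}}{K_j}+o(1).$$
By \eqref{eq:kraft}, this is at most $B$ for large $N$. Hence $\sum_ku_k\le9(c+2B)\le585c$.
\end{IEEEproof}

We next verify that the algorithm is feasible.

\begin{theorem}\label{thm:feasible}
In every scenario, $\mathsf{ARLFA}(\Psi_{\mathrm{DSR}})\ge\gamma$ and $\mathsf{POR}_i(\Psi_{\mathrm{DSR}})\le\beta_i$ for all $i$.
\end{theorem}

\begin{IEEEproof}
The case $J=0$ is clear. For $J\ge1$, Step 1 of the algorithm gives
\begin{equation}\label{eq:step}
Q_n-R_{n-1}=\rho(1-R_{n-1})=\frac{1-Q_n}{12\Delta}.
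\end{equation}
By \eqref{eq:sa}, $\E_\infty[R_n\mid I_{n-1}]\le Q_n$ on $\{\tau\ge n\}$. Summing, we obtain
$$0\le\rho\gamma\,\Prob_\infty(\tau\le n)\le\E_\infty[R_{\tau\wedge n}]\le\frac1{12\Delta}\E_\infty\sum_{k=1}^{\tau\wedge n}(1-Q_k)\le\rho\,\E_\infty[\tau\wedge n].$$
If $\E_\infty[\tau]<\infty$, letting $n\to\infty$ gives $\E_\infty[\tau]\ge\gamma$. The same display shows that $\E_\infty\sum_{k\le\tau\wedge n}Q_k\le\E_\infty[\tau\wedge n]$. Since $p^j\in\cP_j$, Step 2 performs experiment $i$ at time $k$ with probability at most $\beta_iQ_k$. So the ratio in \eqref{eq:por} is at most $\beta_i$ for every $n$.
\end{IEEEproof}

\begin{remark}
Suppose the algorithm is continued after the alarm, with the design and scores of the last interval when $Q_n\ge K_J$. By induction, $\E_\infty[Q_n]\le1$, and hence $\Prob_\infty(S_n=i)\le\beta_i$ for every $n$. So the budgets also hold in the sense of \cite{lb1,lb2}.
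\end{remark}

\begin{theorem}\label{thm:upper}
For all convex families, budgets, and $\gamma>1$, we have $\mathsf{WADD}(\Psi_{\mathrm{DSR}})\le50\Delta$.
\end{theorem}

\begin{IEEEproof}
If $J=0$, the delay is $\gamma=2\Delta$. Let $J\ge1$ and $n\ge\nu$. Work on $\{\tau\ge n\}$ and write $Q=Q_n$. By convexity of $V$, \eqref{eq:step}, and \eqref{eq:sb},
\begin{equation}\label{eq:drift}
V(R_{n-1})-\E_\nu[V(R_n)\mid I_{n-1}]\ \ge\ \frac{(1-Q)|V'(Q)|}{12\Delta}+\min\{1,Q/4\}\,b(Q)-\frac1{600}.
\end{equation}
Since $\sum_kw_k\le\Delta$ and $\lambda_k\le1/2$,
$$\frac1{(1+Q)^2}\le\frac{|V'(Q)|}{\Delta}\le\frac{Q+3}{2(1+Q)^2}.$$
We claim that the first two terms on the right of \eqref{eq:drift} sum to at least $1/24$.

If $Q\le1$, the second term is $Q^2/(4(1+Q)^{3/2})$. The sum is then at least
$$\frac{1-Q+3Q^2}{12(1+Q)^2}=\frac1{24}+\frac{(1-2Q)^2+Q^2}{24(1+Q)^2}\ge\frac1{24}.$$
If $Q>1$, the first term is at least $-1/24$, because $(Q-1)(Q+3)\le(1+Q)^2$. It remains to show that the second is at least $1/12$. For $1<Q<4$, it equals $Q^2/(4(1+Q)^{3/2})\ge1/(8\sqrt2)>1/12$. For $Q\ge4$ and $j=j(Q)$, it equals
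$$Q^{-\lambda_j}\Big(\frac Q{1+Q}\Big)^{1+\lambda_j}\ge K_{j+1}^{-\lambda_j}\Big(\frac45\Big)^{3/2}=\frac14\Big(\frac45\Big)^{3/2}>\frac1{12}.$$
This proves the claim.

Thus, from time $\nu$ until the alarm, $V(R_n)$ decreases in conditional mean by at least $1/24-1/600=1/25$ per step. Since $0\le V\le2\Delta$, summation and monotone convergence give $\E_\nu[(\tau-\nu+1)^+\mid I_{\nu-1}]\le50\Delta$.
\end{IEEEproof}

Together, these bounds give the main result.

\begin{theorem}\label{thm:main}
Let $\cF$ and $\cG$ be nonempty convex sets of environments, and allow time-varying, adaptive scenarios as in \eqref{eq:prob}. For every $m\ge1$, all budgets $\beta_i\in(0,1]$, and every $\gamma>1$,
$$\frac{\Delta}{600}\le v_C\le v_W\le\mathsf{WADD}(\Psi_{\mathrm{DSR}})\le50\Delta.$$
\end{theorem}

\begin{IEEEproof}
Only the first inequality remains. Fix any $J\ge1$ and $\varepsilon>0$. By joint convexity of $H_\lambda$ and Fan's theorem, the maximum and infimum in \eqref{eq:rec} can be exchanged. So there are pairs $(F^j,G^j)$ for which $u=w/(1+\varepsilon)$ satisfies \eqref{eq:feas}. In the degenerate case, \eqref{eq:compare} shows that every $u$ satisfies \eqref{eq:feas} with a suitable single pair. In both cases, Theorem~\ref{thm:lower} gives
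$$600v_C\ge\min\{d_J,\gamma/K_{J-1}\}.$$
It remains to note the following implication, for $x\ge1$ and numbers $e_0=0$ and $e_J\in[0,\infty]$:
\begin{equation}\label{eq:cross}
x\ge\min\{e_J,\gamma/K_{J-1}\}\ \text{ for }1\le J\le J_\gamma
\quad\Longrightarrow\quad x\ge\min_{0\le J\le J_\gamma}\max\{e_J,\gamma/K_J\}.
\end{equation}
To see it, take the smallest $J\ge0$ with $\gamma/K_J\le x$. Then $J\le J_\gamma$. Either $J=0$ or $\gamma/K_{J-1}>x$, and in both cases $e_J\le x$.
\end{IEEEproof}

We now turn to laws that are unknown but fixed. Case (a) below is the setting of \cite{lb2}.

\begin{theorem}\label{thm:fixed}
Let $\cF$ and $\cG$ be convex. Suppose that \textup{(a)} the model has LFLs, or \textup{(b)} $m=1$, or \textup{(c)} $\beta_i=1$ for all $i$. Then
$$\frac{\Delta^\circ}{1200}\le v_C^\fix\le v_W^\fix\le\mathsf{WADD}(\Psi_{\mathrm{DSR}})\le200\Delta^\circ.$$
Without \textup{(a)}, \textup{(b)}, or \textup{(c)}, we still have $\Delta/(600J_\gamma)\le v_C^\fix\le v_W^\fix\le50\Delta$.
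\end{theorem}

\begin{IEEEproof}
In the degenerate case, $\Delta^\circ=\Delta=\gamma/2$, and the proof of Theorem~\ref{thm:main} used only fixed scenarios. So assume that the model is not degenerate, and fix $1\le J\le J_\gamma$.

\emph{General families.} Some $w_j$ is at least $d_J/J$. Put $u_j=w_j/(1+\varepsilon)$ and $u_k=0$ for $k\ne j$. Since the sets $\cP_k$ increase with $k$, the pair $(F^j,G^j)$ from the preceding proof satisfies \eqref{eq:feas} at all levels. Theorem~\ref{thm:lower} and \eqref{eq:cross} give the last assertion.

\emph{Case (c).} Here $\cP_j=\cP$ for all $j$. So $w_j=0$ for $j<J$, and
$$1/d_J=\max_{t\in\cP}\inf_{F,G}\sum_it_iH_{\lambda_J}(f_i,g_i).$$
The argument just given, with $j=J$, yields $v_C^\fix\ge\Delta/600$. By \eqref{eq:compare}, $1/(2r_J)\le d_J\le1/r_J$. Hence $\Delta^\circ/2\le\Delta\le\Delta^\circ$.

\emph{Cases (a) and (b), lower bound.} Put $\eta_{ik}=\inf_{F,G}H_{\lambda_k}(f_i,g_i)$. In both cases,
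$$r_J=\max_{t\in\cP}\min_{k\le J}\sum_i\min\{t_i,\beta_iK_k\}\,\eta_{ik}.$$
In case (a), each sum is concave in $t$. Fan's theorem gives a probability vector $\pi$ with
$$\sum_k\pi_k\sum_i\min\{t_i,\beta_iK_k\}\,\eta_{ik}\le r_J\qquad\text{for all }t\in\cP.$$
Take $t=p\in\cP_j$ and keep the terms $k\ge j$. This shows that $u=\pi/r_J$ satisfies \eqref{eq:feas} with the single pair $(F,\bar G)$. In case (b), $r_J=\min\{1,\beta_1K_k\}\eta_{1k}$ for some $k$. Let $u$ have the single nonzero entry $u_k=1/((1+\varepsilon)r_J)$. It satisfies \eqref{eq:feas} with one pair that nearly attains $\eta_{1k}$. In both cases, Theorem~\ref{thm:lower} and \eqref{eq:cross} give $v_C^\fix\ge\Delta^\circ/600$.

\emph{Cases (a) and (b), upper bound.} By Theorem~\ref{thm:upper}, it suffices to show that $d_J\le4/r_J$. Let $t$ attain $r_J$. Put $q_i^0=0$ and $q_i^k=\min\{t_i,\beta_iK_{k-1}\}$ for $k\ge1$. Then
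$$\sum_iq_i^k\eta_{ik}\ge r_J/2\qquad\text{for }1\le k\le J.$$
For $k\ge2$ this follows from $\eta_{ik}\ge\eta_{i,k-1}/2$, and for $k=1$ from $K_0=K_1/2$. By \eqref{eq:rec}, the numbers $a_i^j=\sum_{k\ge j}w_k\eta_{ik}$ satisfy the hypothesis of Lemma~\ref{lem:price}. Therefore
\begin{align*}
\frac{d_Jr_J}2\le\sum_kw_k\sum_iq_i^k\eta_{ik}&=\sum_j\sum_i(q_i^j-q_i^{j-1})a_i^j\\
&\le\sum_iq_i^J+\sum_jK_{j-1}\sum_i\beta_i(a_i^j-1)^+\le1+\sum_j\frac{K_{j-1}}{K_j}\le2.
\end{align*}
\end{IEEEproof}

For one experiment, the effects of the budget and of the false alarm constraint separate.

\begin{corollary}\label{cor:one}
Let $m=1$, let $\cF$ and $\cG$ be convex, and put $h_\lambda=\inf_{f\in\cF,\,g\in\cG}H_\lambda(f,g)$. Then
$$v_C^\fix\asymp v_W^\fix\asymp v_W\asymp\min\Big\{\gamma,\ \frac1{\beta_1h_{1/2}}+\inf_{0<\lambda\le1/2}\Big(\frac1{h_\lambda}+\gamma\,2^{-1/\lambda}\Big)\Big\}.$$
\end{corollary}

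\begin{IEEEproof}
We have $1/r_J=\max_{j\le J}\max\{1/h_{\lambda_j},\,1/(\beta_1K_jh_{\lambda_j})\}$. By \eqref{eq:compare}, $h_{\lambda_j}\ge h_{\lambda_J}/2$ and $K_jh_{\lambda_j}\ge4h_{1/2}$. Hence $1/r_J\asymp1/(\beta_1h_{1/2})+1/h_{\lambda_J}$. This proves the claim with $\lambda$ restricted to $\lambda_1,\dots,\lambda_{J_\gamma}$. Rounding a general $\lambda$ down to some $\lambda_J$ at most doubles the expression in parentheses. If $J>J_\gamma$, replacing $J$ by $J_\gamma$ at most triples it, by \eqref{eq:compare} and $\gamma/K_{J_\gamma}\le1\le1/h_{\lambda_J}$.
\end{IEEEproof}

Finally, the uniform guarantee does not cost the sharp first-order constant in the regime of \cite{lb2}.

\begin{theorem}\label{thm:first}
Fix the budgets and a model with LFLs such that $D^*=\max_iD(\bar g_i\|f_i)$ is positive and finite. Then, as $\gamma\to\infty$,
$$\mathsf{WADD}(\Psi_{\mathrm{DSR}})\le\frac{\log\gamma}{D^*}(1+o(1)).$$
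\end{theorem}

\begin{IEEEproof}
For each $i$ and $J\ge1$, \eqref{eq:compare} gives $r_J\ge\beta_i2^{1-J}H_{1/2}(f_i,\bar g_i)$. So $\Delta\le4/r_{J_\gamma}=O(\log\gamma)$. The minimizing $J$ in \eqref{eq:Delta} therefore tends to infinity, and so does $\Delta\ge w_J\ge2^J/D^*$.

The design $p^j$ maximizes $\sum_ip_i\sum_{k\ge j}w_kH_{\lambda_k}(f_i,\bar g_i)$ over $\cP_j$. This has two consequences, with constants that do not depend on $\gamma$. First, $p^j$ puts mass at least $\min_i\beta_i$ on the experiments with $\bar g_i\ne f_i$. Hence $\sum_ip_i^jH_{1/2}(f_i,\bar g_i)\ge\kappa$ for some $\kappa\in(0,1]$. Second, since $H_\lambda/\lambda\to D$, there is $j_0$ such that, for $j\ge j_0$, the design $p^j$ puts mass one on the experiments with divergence $D^*$.

Fix $0<\varepsilon<D^*/3$. Choose $M>0$ such that $\int\min\{\log\bar L_i,M\}\bar g_i$ is nonnegative for all $i$, and at least $D^*-\varepsilon$ when $D(\bar g_i\|f_i)=D^*$. Choose $Q^*\ge K_{j_0}$ with $(D^*-\varepsilon)Q^*/(1+Q^*)\ge D^*-2\varepsilon$. Put $\delta=\sqrt\rho$, $C=24/\kappa$, and $U=U_1+U_2$, where
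$$U_1(x)=\frac{\big(\log(1+\rho\gamma)+M-\log(1+x)\big)^+}{D^*-3\varepsilon},\qquad U_2(x)=\frac{C}{\sqrt{\delta(\delta+x)}}.$$
Both functions are convex and decreasing. We show that, for large $\gamma$, $U(R_n)$ decreases in mean by at least one per post-change step before the alarm. By stochastic boundedness, it suffices to check this under $\bar G$. Write $Q=Q_n$, and note that $Q\le\rho\gamma$ for large $\gamma$.

Step 1 of the algorithm decreases $U$ by at least $(1-Q)|U'(Q)|/(12\Delta)$. This is nonnegative for $Q\le1$, and at least $-O(\rho^{3/4})$ for $Q>1$. For $Q\le\delta\le1/2$, it is at least
$$\frac{\delta^2}2\cdot\frac C2\,\delta^{-1/2}(2\delta)^{-3/2}\ge\frac C{12}\ge2.$$

Next consider the observation, and put $\theta=Q/(1+Q)$. Since $\log(1-\theta+\theta L)\ge\theta\log L$,
$$U_1(Q)-U_1(QL)\ge\frac{\theta\min\{\log L,M\}}{D^*-3\varepsilon}.$$
So the mean decrease of $U_1$ is nonnegative, and it is at least $(D^*-2\varepsilon)/(D^*-3\varepsilon)>1$ for $Q\ge Q^*$. By \eqref{eq:onestep}, with $Q/\delta$ in place of $Q$, the mean decrease of $U_2$ is at least
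$$\frac{C}{\sqrt{\delta(\delta+Q)}}\cdot\frac Q{\delta+Q}\cdot\min\{1,Q/4\}\,\kappa\ge0.$$
For $\delta\le Q\le Q^*$ and small $\delta$, this is at least $C\kappa/12=2$.

In all cases, the total mean decrease is at least one for large $\gamma$. Hence
$$\mathsf{WADD}(\Psi_{\mathrm{DSR}})\le U(0)\le\frac{\log\gamma}{D^*-3\varepsilon}+O\big(\sqrt{\log\gamma}\big).$$
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{IEEEproof}

When each $\log\bar L_i$ has a finite second moment under $\bar g_i$, every policy with $\mathsf{ARLFA}\ge\gamma$ has $\mathsf{WADD}\ge(1+o(1))\log\gamma/D^*$ \cite[Theorem~1]{vfm}. In that case, the $m$E-DSR algorithm is also first-order optimal.

\section{Conclusion}\label{sec:conc}

We determined the minimax detection delay under experiment budgets up to numerical constants, for time-varying laws in convex families. For fixed laws, we obtained a closed formula when LFLs exist, when there is one experiment, or when there are no budgets. In each case the $m$E-DSR algorithm attains the bound and satisfies the constraints as stated. For fixed laws in general convex families, our bounds differ by a factor of order $\log\log\gamma$, and we do not know the correct order. Our lower bounds do not cover fixed laws in nonconvex families without LFLs.

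The results also say how experiments should be compared. At odds $K$, an experiment is affordable in proportion to $\beta_iK$, and its usefulness for reaching those odds is $H_{1/\log_2K}$. The KL divergence describes only the limit of this profile as $K\to\infty$. At a finite false alarm level, every level of evidence can contribute to the delay, and different levels can call for different experiments.

\begin{thebibliography}{99}

\bibitem{shiryaev} A. N. Shiryaev, ``On optimum methods in quickest detection problems,'' \emph{Theory Probab. Appl.}, vol.~8, 1963.

\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.

\bibitem{pollak} M. Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol.~13, 1985.

\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.

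\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, 1986.

\bibitem{tajer} A. Tajer, ``Pollak's minimax quickest change detection: Non-asymptotic optimality,'' arXiv:2608.29491.

\bibitem{bv} T. Banerjee and V. V. Veeravalli, ``Data-efficient quickest change detection in minimax settings,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{hou} Y. Hou, H. Bidkhori, and T. Banerjee, ``Robust quickest change detection with sampling control,'' arXiv:2412.20207.

\bibitem{lb1} P. V. N. Lubenia and T. Banerjee, ``Quickest change detection with cost-constrained experiment design,'' arXiv:2509.14186.

\bibitem{vfm} V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, ``Quickest change detection with controlled sensing,'' arXiv:2310.17223.

\bibitem{huang} Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, ``Learning where to look: UCB-driven controlled sensing for quickest change detection,'' arXiv:2603.28563.

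\bibitem{uvm} J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, ``Minimax robust quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{molloy} T. L. Molloy and J. J. Ford, ``Misspecified and asymptotically minimax robust quickest change detection,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

\bibitem{caoxie} Y. Cao and Y. Xie, ``Robust sequential change-point detection by convex optimization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.

\bibitem{cao26} Yanze Cao, ``The cost of selective labeling in sequential risk monitoring,'' arXiv:2611.00576.

\bibitem{tang} E. Y. N. Tang, Y. Chen, M. Li, and Y. Yu, ``Online change point detection under heavy-tailedness and contamination,'' arXiv:2606.09737.

\bibitem{lb2} P. V. N. Lubenia and T. Banerjee, ``Robust quickest change detection with cost-efficient experiment design and unknown post-change model,'' arXiv:2610.16055.

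\bibitem{lecam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{birge} L. Birg\'e, ``Sur un th\'eor\`eme de minimax et son application aux tests,'' \emph{Probab. Math. Statist.}, vol.~3, 1984.

\bibitem{pjl} A. Pensia, V. Jog, and P.-L. Loh, ``The sample complexity of simple binary hypothesis testing,'' in \emph{Proc. Conf. Learning Theory}, 2024.

\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, 1959.

\bibitem{bhlp} F. G. S. L. Brand\~ao, A. W. Harrow, J. R. Lee, and Y. Peres, ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{roberts} S. W. Roberts, ``A comparison of some control chart procedures,'' \emph{Technometrics}, vol.~8, 1966.

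\bibitem{srr} J. Shin, A. Ramdas, and A. Rinaldo, ``E-detectors: A nonparametric framework for sequential change detection,'' \emph{New England J. Statist. Data Sci.}, vol.~2, 2024.

\bibitem{hw} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.

\bibitem{fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. U.S.A.}, vol.~39, 1953.

\bibitem{hs} P. J. Huber and V. Strassen, ``Minimax tests and the Neyman--Pearson lemma for capacities,'' \emph{Ann. Statist.}, vol.~1, 1973.

\end{thebibliography}

\end{document}
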